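\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}
\declaretheorem[name=Remark,sibling=theorem,style=remark]{remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\nw}{\mathit{new}}
\newcommand{\kl}{\mathit{kill}}
\newcommand{\hot}{\mathit{hot}}

\title{Preprocessing Predictions for Dynamic Maximal Independent Set\\ in Deterministic Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a graph on $n$ vertices undergoing $u$ edge insertions and deletions, with at most $m\ge n$ edges and maximum degree $\Delta$ throughout, we ask how much a deterministic algorithm for Maximal Independent Set (MIS) gains from knowing future updates, when the time for preprocessing them is also counted. Khan and Kumar~[arXiv26] spend $O(un)$ time and space to preprocess a predicted sequence. Even if the prediction is perfect, the best deterministic bound known to us for general graphs is the $O(\min\{\Delta,m^{2/3}\})$ time per update of an algorithm that ignores it. We give three deterministic algorithms.
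\begin{enumerate}
\item \textit{Offline MIS.} If all updates are known, an MIS of every intermediate graph can be computed in $O((m+u)\log^2 n\log\Delta)$ total time, with $O(m+u)$ changes to the MIS. It suffices to know the next $m$ updates.
\item \textit{Fully dynamic MIS with prediction.} The same time suffices to preprocess a possibly wrong prediction into a structure of size $O(m+u)$. From the first error on, the worst-case update time is $O(\eta_e+\eta_v^*)$, as for Khan and Kumar. Here $\eta_e$ counts the edges updated since that error, and $\eta_v^*$ is the total degree of the vertices whose status has changed in the algorithm's own MIS.
\item \textit{Predicted insertions.} If only the sequence of insertions is known (without errors), and deletions are chosen online by an adaptive adversary, an MIS can be maintained in $O(n^2+un^{4/5})$ total time.
\end{enumerate}
In contrast, if the insertions are unknown, deterministic combinatorial algorithms need $n^{1-o(1)}$ amortized update time under the combinatorial Boolean Matrix Multiplication conjecture (Bernstein et al.~[SODA26]). Our offline algorithm runs the greedy algorithm on all intermediate graphs at once, in an order that keeps consecutive residual graphs close to each other.
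\end{abstract}

\section{Introduction}

A dynamic graph algorithm keeps a solution up to date while the edges of its input are inserted and deleted. It is \emph{online} if it learns each update on arrival, and \emph{offline} if it receives the entire sequence at the start. Between the two lie algorithms with \emph{lookahead}~\cite{KMW98}, which see a bounded number of future updates, and algorithms with \emph{predictions}~\cite{BFNP24,HSSY24,LS24}, which receive a possibly incorrect forecast of the sequence.

We consider the \emph{Maximal Independent Set (MIS)} problem. An MIS of a graph is a set $\M$ of pairwise non-adjacent vertices such that every other vertex has a neighbour in $\M$. For graphs with $n$ vertices, at most $m$ edges and maximum degree $\Delta$, Assadi et al.~\cite{AOSS18} maintained an MIS deterministically in $O(\min\{\Delta,m^{3/4}\})$ amortized update time. Gupta and Khan~\cite{GK21} lowered this to $O(\min\{\Delta,m^{2/3}\})$, which is still the best deterministic bound for general graphs. Recently, Chen et al.~\cite{CFZ26} achieved $\tilde O(m^{5/8})$ by a randomized algorithm against an adaptive adversary. Bernstein et al.~\cite{BBFKS26} showed that combinatorial algorithms against an adaptive adversary, including all deterministic ones, need $n^{1-o(1)}$ amortized time even for insertions alone, assuming the combinatorial Boolean Matrix Multiplication (BMM) conjecture. Against an oblivious adversary, the greedy MIS of a random vertex order changes in $O(1)$ vertices per update in expectation~\cite{CHK16}. It can be maintained in polylogarithmic expected time~\cite{BDHSS19,CZ19}, most recently $O(\log^2 n)$ by Blelloch et al.~\cite{BBDFL26}.

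Khan and Kumar~\cite{KK26} introduced dynamic MIS with predictions. Their fully dynamic algorithm runs an online algorithm on the $u$ predicted updates. After each of them it records the number of MIS neighbours of every vertex, which takes $O(un)$ time and space. Correctly predicted updates then take constant amortized time. Thus the prediction moves the work to the preprocessing, but does not reduce it. This suggests the following question.
\begin{quote}
\emph{Does knowing the future reduce the total work of a deterministic MIS algorithm, preprocessing included? If so, which updates have to be known?}
\end{quote}
The question is easy for partially dynamic sequences. Deletions alone take linear total time~\cite{GK21}, and a known sequence of insertions can be read backwards as a sequence of deletions. For fully dynamic maximal \emph{matching}, Gelle and Iv\'an~\cite{GI18} obtained deterministic $O(\log m)$ amortized time with lookahead $m$, by divide and conquer on the sequence. This approach does not directly apply to MIS. Fixing an MIS on the vertices untouched by $k$ updates leaves at most $2k$ vertices, but these may span $\Theta(k^2)$ edges. To our knowledge, no deterministic offline MIS algorithm faster than the online ones was known.

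\paragraph*{Our Results}
We show that knowing all updates brings the deterministic cost down to polylogarithmic time per update, and that knowing the insertions alone makes it sublinear in $n$. Throughout, $m\geq n$ bounds the number of edges at any time. An \emph{adjustment} is the entry of a vertex into the MIS or its exit from it.

\begin{enumerate}
\item All updates are known.
\begin{restatable}[Offline MIS]{theorem}{offMIS}\label{thm:off}
Given a graph and a sequence of $u$ edge insertions and deletions, an MIS of every intermediate graph can be computed deterministically in $O((m+u)\log^2 n\log\Delta)$ time. The output is an initial MIS and a list of $O(m+u)$ adjustments. The algorithm reads at most $m$ updates ahead and uses $O(m\log^2 n)$ working space.
\end{restatable}

\item All updates are predicted, possibly wrongly. The error measures are those of~\cite{KK26}, recalled in Section~\ref{sec:prelim}.
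\begin{restatable}[Fully Dynamic MIS with Prediction]{theorem}{predMIS}\label{thm:pred}
A predicted sequence of $u$ edge updates can be preprocessed deterministically in $O((m+u)\log^2 n\log\Delta)$ time into a structure of size $O(m+u)$ that maintains an MIS under the real updates. The updates before the first error take $O(m+u)$ total time. Every other update takes $O(\eta_e+\eta_v^*)$ worst-case time, where $\eta_v^*$ is measured on the MIS that this algorithm maintains. The update times assume that an edge can be located in constant time.
\end{restatable}

\item Only the insertions are known.
\begin{restatable}[Predicted Insertions]{theorem}{insMIS}\label{thm:ins}
Consider a graph under $u$ edge updates, where the sequence of insertions is known in advance and arbitrary deletions are interleaved with it online. Its MIS can be maintained deterministically in $O(n^2+un^{4/5})$ total time and $O(n^2)$ space, with $O(n+u)$ adjustments. The algorithm reads only $O(n^{6/5})$ insertions ahead.
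\end{restatable}
\end{enumerate}

\begin{remark}
Theorem~\ref{thm:off} improves the deterministic time per update from polynomial to polylogarithmic. It remains a factor $O(\log\Delta)$ above the expected time of the randomized algorithm of~\cite{BBDFL26}. In the setting of Theorem~\ref{thm:ins} the deletions may depend on the maintained MIS, so the guarantees against oblivious adversaries do not apply. There we know of no earlier $o(n)$ bound for dense graphs, even with randomization.
\end{remark}

\begin{remark}
Our algorithms are combinatorial, and the hard instances of~\cite{BBFKS26} have no deletions. Hence, under the combinatorial BMM conjecture, knowing the insertions lets such algorithms achieve $n^{1-\Omega(1)}$ amortized time, whereas knowing the deletions does not.
\end{remark}

\begin{remark}
Theorem~\ref{thm:off} derandomizes two known properties of the random greedy MIS, in the spirit of pessimistic estimators~\cite{Rag88}. The first is that residual degrees fall quickly~\cite{BFS12}. The second is that an update affects few vertices~\cite{CHK16}. Our Lemma~\ref{lem:balance} is closely related to the proof of the second property by Blelloch et al.~\cite{BBDFL26}, who track the expected number of \emph{undecided} vertices as the order is revealed. What we add is a deterministic rule that enforces both properties for a whole sequence using three counters per vertex, and a data structure that maintains these counters in near-linear time.
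\end{remark}

\section{Preliminary}\label{sec:prelim}

Let $G_0,G_1,\dots,G_u$ be simple graphs on a set $V$ of $n$ vertices, where $G_t$ is obtained from $G_{t-1}$ by inserting or deleting an edge $e_t$. All graphs, real or predicted, have at most $m$ edges and maximum degree at most $\Delta$. We take $n\le m\le n^2$ and $\Delta\ge2$. The neighbours of $v$ in the current graph are denoted by $N(v)$, and the endpoints of an edge set $F$ by $V(F)$. We use the word RAM with words of $O(\log(n+u))$ bits. The MIS is always maintained explicitly.

\paragraph*{Prediction Model}
In the model of~\cite{KK26}, a predicted sequence of $u$ updates is given for preprocessing, and the real updates then arrive online. Let $i^*$ be the length of the longest common prefix of the two sequences, and let $\M_i$ be the MIS held after $i$ real updates.

\begin{definition}[Error Measures~\cite{KK26}]
After $k>i^*$ real updates, let $E_{err}=\{e_{i^*+1},\dots,e_k\}$ and $\eta_e=|E_{err}|$. Let $\eta_v^*$ be the maximum over $i^*<i\le k$ of $\sum_{v\in\M_i\triangle\M_{i^*}}\deg(v)$, where the degree of a vertex is its maximum over the graphs considered.
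\end{definition}

\paragraph*{Known algorithms}
We use the following two algorithms as black boxes.

\begin{lemma}[Simple Dynamic MIS~\cite{AOSS18,GK21}]\label{lem:simple}
Consider a graph that starts with $p$ vertices and undergoes $k$ insertions and deletions of edges or of vertices (with their edges). If the neighbours of a vertex can always be listed in $O(d)$ time, $d\geq 1$, then an MIS can be maintained deterministically in $O((p+k)d)$ total time with $O(p+k)$ adjustments.
\end{lemma}
\begin{proof}
Every vertex counts its MIS neighbours. An update forces at most one vertex out of the MIS, namely a deleted vertex or one end of an inserted edge. Vertices with count zero are then added one at a time. There are at most $k$ removals and hence $O(p+k)$ additions, each taking $O(d)$ time.
\end{proof}

\begin{lemma}[Weighted Vertex Cover~\cite{BE81}]\label{lem:vc}
Given $k$ edges and non-negative vertex weights, a vertex cover of at most twice the minimum weight can be found deterministically in $O(k)$ time.
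\end{lemma}

\section{Offline MIS}\label{sec:off}

This section describes the offline algorithm and bounds the number of changes it makes. Section~\ref{sec:impl} implements it efficiently. In both sections we assume $u\le m$, and we remove this assumption at the end of Section~\ref{sec:impl}. Let
\[
L=\lfloor\log_2(n(m+1))\rfloor+1=O(\log n),\qquad \delta=\frac1{80L}.
\]

\subsection{Data Structure}
For every time $t\in\{0,\dots,u\}$ we grow an independent set $I_t$ of $G_t$, which is initially empty. A vertex is \emph{alive} at $t$ if it is neither in $I_t$ nor adjacent to $I_t$ in $G_t$. The \emph{residual graph} $R_t$ is the subgraph of $G_t$ induced by the alive vertices. Let $d_t(v)$ be the degree of $v$ in $R_t$, with $d_t(v)=0$ if $v$ is not alive at $t$.

To \emph{pivot} on a vertex $x$ is to add $x$ to $I_t$ for every $t$ at which $x$ is alive. This removes $x$ and its neighbours from each such $R_t$. In particular, no $d_t(v)$ ever increases.

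\begin{definition}[Breaks and Changes]
Let $1\le t\le u$. A vertex is \emph{steady} at $t$ if it is alive at both $t-1$ and $t$, and \emph{broken} at $t$ if it is alive at exactly one of them. A \emph{break} is a pair $(v,t)$ with $v$ broken at $t$, and $B$ denotes the current number of breaks. An edge \emph{changes} at $t$ if it belongs to exactly one of $R_{t-1}$ and $R_t$.
\end{definition}

Initially $B=0$. Each endpoint of an edge that changes at $t$ is either steady or broken at $t$.

The algorithm keeps an upper bound $D$ on all the degrees $d_t(v)$. It measures its progress towards halving $D$ as follows.

\begin{definition}[Hot Pairs]
A pair $(v,t)$ is \emph{hot} if $t$ lies in an interval of times throughout which $v$ has residual degree more than $D/4$, and at some time of which it has residual degree more than $D/2$.
\end{definition}

For fixed $D$, the set of hot pairs can only shrink. When it is empty, all residual degrees are at most $D/2$. We periodically take a snapshot $H$ of this set, and give each vertex $x$ three \emph{scores}:
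\begin{align*}
\nw(x)&=|\{(z,t): xz\text{ changes at }t,\ z\text{ is steady at }t\}|,\\
\kl(x)&=|\{(z,t): xz\text{ changes at }t,\ x\text{ is steady at }t,\ z\text{ is broken at }t\}|,\\
\hot(x)&=|\{(z,t)\in H: xz\text{ is an edge of }R_t\}|.
\end{align*}
The scores always refer to the current residual graphs, while $H$ stays fixed until the next snapshot. Let $Q=\sum_x\hot(x)=\sum_{(z,t)\in H}d_t(z)$.

\subsection{Algorithm}
We pivot only on vertices that create few breaks, compared with the breaks and the hot pairs that they remove. A vertex $x$ is \emph{good} if
\begin{equation}\label{eq:good}
(1+\delta)\,\nw(x)-\kl(x)\;<\;\frac{40m}{D\,|H|}\,\hot(x).
\end{equation}
Algorithm~\ref{alg:off} works in \emph{stages}, each of which halves $D$. A stage consists of \emph{epochs}, each of which takes one snapshot $H$ and at least halves the number of hot pairs.

\begin{algorithm}[ht]
\caption{Compute an MIS of each of $G_0,\dots,G_u$, for $u\le m$.}\label{alg:off}
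$D\gets2^{\lceil\log_2\Delta\rceil}$\;
\While(\tcp*[f]{a stage}){$D>L^2$}{
  \While(\tcp*[f]{an epoch}){some pair is hot}{
    $H\gets$ the set of hot pairs\;
    \lWhile{$Q>D|H|/8$}{pivot on a good vertex}
  }
  $D\gets D/2$\;
}
Compute an MIS $J_t$ of each $R_t$ using Lemma~\ref{lem:simple}\;
\Return $\M_t=I_t\cup J_t$ for $0\le t\le u$\;
\end{algorithm}

To apply Lemma~\ref{lem:simple} at the end, we turn $R_{t-1}$ into $R_t$ in three steps. We delete the broken vertices of $R_{t-1}$, then update $e_t$ if both its endpoints are steady, and then insert the broken vertices of $R_t$. This makes at most $u+B$ updates in total, and all intermediate graphs have maximum degree at most $D$.

\subsection{Correctness}
No vertex of $R_t$ is adjacent to $I_t$, and every vertex outside $R_t$ is in $I_t$ or adjacent to it. Hence $I_t\cup J_t$ is an MIS of $G_t$. It remains to show that a good vertex exists whenever one is needed.

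\begin{lemma}\label{lem:pivot}
Pivoting on $x$ creates exactly $\nw(x)$ breaks and destroys at least $\kl(x)$ breaks.
\end{lemma}
\begin{proof}
A new break $(z,t)$ arises exactly when $z$ was steady at $t$ and is removed from just one of $R_{t-1}$ and $R_t$. This cannot happen to $x$, which is removed everywhere. A vertex $z\ne x$ is removed from a residual graph exactly when that graph contains $xz$. So the new breaks are the pairs counted by $\nw(x)$.

If $(z,t)$ is counted by $\kl(x)$, then $z$ belongs to only one of $R_{t-1}$ and $R_t$, and that graph contains $xz$. After the pivot $z$ belongs to neither, so the break $(z,t)$ disappears.
\end{proof}

\begin{lemma}\label{lem:balance}
We have $\sum_x\nw(x)\le\sum_x\kl(x)+2m$ and $\sum_x\kl(x)\le DB$. The number of pairs $(e,t)$ such that $e$ changes at $t$ is at most $m+DB$.
\end{lemma}
\begin{proof}
Consider an edge $yz$ that changes at $t$. If both endpoints are broken, it contributes to neither sum. If $y$ is broken and $z$ is steady, it contributes one to $\nw(y)$ and one to $\kl(z)$. If both are steady, it contributes two to the first sum. In this last case the edge lies in exactly one of $G_{t-1}$ and $G_t$, so it is $e_t$. That happens at most $u\le m$ times, which proves the first inequality.

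A vertex broken at $t$ lies in only one of $R_{t-1}$ and $R_t$, so at most $D$ of its edges change at $t$. This gives the other two bounds.
\end{proof}

\begin{lemma}\label{lem:epochs}
A stage has at most $L$ epochs.
\end{lemma}
\begin{proof}
Let $H'$ be the set of hot pairs at the end of an epoch. Then $H'\subseteq H$, and each pair of $H'$ contributes more than $D/4$ to $Q\le D|H|/8$. Hence $|H'|\le|H|/2$. In the $j$-th epoch we therefore have $1\le|H|\le n(m+1)/2^{j-1}$.
\end{proof}

\begin{lemma}\label{lem:breaks}
At every moment of the stage with degree bound $D$, we have $B+\delta\Gamma\le80mL/D$, where $\Gamma$ is the number of breaks created so far in this stage.
\end{lemma}
\begin{proof}
The stage starts with $\Gamma=0$ and $B\le40mL/D$. This is clear for the first stage, and for a later one it follows from the bound for $2D$.

By Lemma~\ref{lem:pivot}, a pivot on $x$ increases $B+\delta\Gamma$ by at most the left side of~\eqref{eq:good}, and hence by at most its right side. For each pair $(z,t)$ counted by $\hot(x)$, the pivot removes $z$ from $R_t$, so no later pivot counts that pair. Thus the values $\hot(x)$ of the pivots of an epoch sum to at most $|H|$. So during an epoch $B+\delta\Gamma$ rises by at most $40m/D$. The claim follows from Lemma~\ref{lem:epochs}.
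\end{proof}

\begin{lemma}\label{lem:exists}
As long as $Q>D|H|/8$, a good vertex exists.
\end{lemma}
\begin{proof}
Sum both sides of~\eqref{eq:good} over all vertices. By Lemmas~\ref{lem:balance} and~\ref{lem:breaks}, the left sides sum to at most
\[
2m(1+\delta)+\delta\sum_x\kl(x)\;\le\;4m+\delta DB\;\le\;5m .
\]
The right sides sum to $40mQ/(D|H|)>5m$.
\end{proof}

All three scores of a former pivot are zero, so it is never good again. Hence there are at most $n$ pivots, and the algorithm terminates.

\subsection{Analysis}
Lemma~\ref{lem:breaks} bounds both the breaks present at one moment and the breaks ever created. In the stage with degree bound $D$, it gives
\begin{equation}\label{eq:bounds}
DB\le80\,mL\qquad\text{and}\qquad D\Gamma\le6400\,mL^2 .
\end{equation}
The stages have distinct powers of two $D>L^2$, so together they create $O(m)$ breaks.

A vertex $x$ lies in $I_{t-1}\triangle I_t$ only if $(x,t)$ was a break when we pivoted on $x$. So the sets $I_t$ account for $O(m)$ adjustments. The final step performs at most $u+B=O(m)$ updates on graphs of maximum degree at most $L^2$. By Lemma~\ref{lem:simple}, we obtain the following.

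\begin{lemma}\label{lem:adjust}
The sets $\M_0,\dots,\M_u$ have $O(m)$ adjustments in total. Given $R_0$ and the lists of breaks and edge changes, the final step of Algorithm~\ref{alg:off} takes $O(mL^2)$ time.
\end{lemma}

\section{Offline MIS in Near-Linear Time}\label{sec:impl}

We now implement an epoch in $O(mL)$ time plus $O(D)$ time per created break. By~\eqref{eq:bounds}, a stage then takes $O(mL^2)$ time.

\subsection{Data Structure}
We first number the at most $2m$ distinct edges by radix sort. Between epochs, the residual graphs are stored as a \emph{log}. It consists of $R_0$ and, for each $t$, the vertices broken at $t$ and the edges changing at $t$. By Lemma~\ref{lem:balance} and~\eqref{eq:bounds}, the log has size $O(mL)$.

During an epoch, the times at which a vertex is alive are partitioned into intervals called \emph{blocks}. Likewise, the times $t$ at which an edge belongs to $R_t$ are partitioned into intervals called \emph{links}. Two blocks of one vertex, or two links of one edge, \emph{abut} if one ends at some time $t-1$ and the other begins at $t$. Abutting objects point to each other. We keep three invariants.
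\begin{enumerate}
\item[(I1)] A link of an edge $yz$ is contained in one block of $y$ and one block of $z$. Both blocks \emph{hold} it in an unsorted doubly linked list. The \emph{size} $|b|$ of a block $b$ is the number of links it holds.
\item[(I2)] For a block $b$ of $v$, the pairs $(v,t)$ with $t\in b$ are all in $H$ or all outside $H$. A bit of $b$ records which.
\item[(I3)] Every block has size at most $10D$, except during rebalancing.
\end{enumerate}
Any one time is contained in at most $D$ of the links that a block holds.

The scores are sums of contributions of links. A link of $yz$ contributes its number of times to $\hot(y)$ if its block of $z$ is in $H$, and symmetrically to $\hot(z)$. If it begins at $t\ge1$, then $yz$ changes at $t$ exactly when no link abuts it there. In that case, an endpoint is steady at $t$ exactly when its block begins before $t$ or abuts an earlier block. The right end of a link is treated symmetrically, and every change of an edge corresponds to exactly one end of one link. So the contributions of a link to all three scores can be computed in $O(1)$ time.

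We store these contributions with each link, and maintain the scores and $Q$ as their sums. Whenever a score of $x$ changes, we test~\eqref{eq:good} for $x$ and update a list of good vertices. After clearing denominators, this test involves only integers of $O(\log n)$ bits.

\subsection{Algorithm}
The basic operation is to \emph{split} a block $b$ at a time $t$, where $t-1,t\in b$. It replaces $b$ by two abutting blocks, the second of which begins at $t$, and hands each link to the appropriate side. A link containing both $t-1$ and $t$ is cut into two abutting links, and the block of its other endpoint holds both. At most $D$ links are cut, and they lead to distinct neighbours. Thus at most $D$ other blocks grow, each by one. A split takes $O(1+|b|)$ time and changes no score. We store the two ends of a link as separate records that survive cutting, so a pointer to an end remains valid.

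One split may make other blocks too large and thereby trigger further splits. A similar cascade occurs in the node splitting of persistent data structures~\cite{DSST89}.

\medskip\noindent\textbf{Preprocessing an epoch.}
One pass over the log gives, for each vertex, the times at which its residual degree changes and the new values. From these we compute $|H|$, and the times at which each vertex enters or leaves $H$, which we bucket by time.

We then sweep over $t=0,\dots,u$, keeping an \emph{open} block for each alive vertex and an open link for each edge of $R_t$. Open objects are regarded as ending at the current time. At time $t$ we do the following.
\begin{enumerate}
\item Following the log, close the blocks and links that end at $t-1$, and open those that begin at $t$.
\item Split at $t$ the open block of each steady vertex that enters or leaves $H$ at $t$.
\item While some open block has size more than $8D$, split it at $t$.
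\end{enumerate}
A block that begins at $t$ has size at most $D$ at this point, so the splits of step~3 are well defined. After the sweep we compute all contributions and scores.

\medskip\noindent\textbf{Rebalancing.}
While some block has size more than $10D$, we take a block of \emph{maximum} size $s$. We split it at the $\lceil s/2\rceil$-th smallest starting time of its links, which is found in $O(s)$ time by deterministic selection~\cite{BFPRT73}. The oversized blocks are kept in buckets by size. A split raises the maximum size by at most one, so the next largest block is found in $O(s)$ time by scanning the buckets downwards from $s+1$.

\medskip\noindent\textbf{Pivot.}
Algorithm~\ref{alg:pivot} first places a block boundary at each break it is going to create. After that, it only has to delete whole blocks. At the end of the epoch, we read the new log off the remaining blocks and links, and bucket it by time.

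\begin{algorithm}[ht]
\caption{$Pivot(x)$: Update the blocks, links and scores.}\label{alg:pivot}
Record the maximal intervals covered by blocks of $x$ as the times $t$ with $x\in I_t$\;
Scan the links of $x$, and collect the link ends of the pairs counted by $\nw(x)$\;
\ForEach{collected pair $(z,t)$}{
  \lIf{$t-1$ and $t$ lie in one block of $z$}{split it at $t$ and rebalance}
}
Mark the blocks of $x$, and all blocks holding a link of an edge at $x$\;
Delete the marked blocks and their links, subtracting the contributions of these links\;
Recompute the contributions of the surviving links that abutted a deleted link\;
Recompute the contributions of all links in surviving blocks that abutted a deleted block\;
\end{algorithm}

\subsection{Correctness}
The sweep establishes (I1) and (I2). While time $t$ is processed, an open block holds at most $8D$ links that began earlier, by step~3 of the previous time. It also holds at most $D$ links that begin at $t$. So no size ever exceeds $9D$ in the sweep, which gives (I3). Splits and deletions preserve (I1) and (I2), and rebalancing restores (I3).

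Consider a rebalancing split of a block of size $s>10D$ at time $t$. At most $D<\lceil s/2\rceil$ of its links begin at the first time of the block. So $t$ is a later time, and the split is well defined. The left part holds the links that begin before $t$, of which there are at most $s/2$. The right part holds one link for each old link that begins after $t$ or contains $t$, of which there are at most $s/2+D$. The analysis below shows that rebalancing terminates.

Now consider $Pivot(x)$ after its loop, and a block $b$ of a vertex $z\neq x$. If $xz$ changed at a time $t$ with $t-1,t\in b$, then $z$ would be steady at $t$, and the loop would have separated $t-1$ from $t$. Hence $xz$ is present at all times of $b$ or at none. The marked blocks thus cover exactly the vertices and times that the pivot removes.

Finally, the contribution of a surviving link changes only if the link loses an abutting link, or one of its two blocks loses an abutting block. The last two lines of Algorithm~\ref{alg:pivot} cover these cases.

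\subsection{Analysis}

\begin{lemma}\label{lem:sweep}
Preprocessing an epoch takes $O(mL)$ time.
\end{lemma}
\begin{proof}
Apart from the splits, the time is linear in the size of the log and the number of links. Each split takes $O(D)$ time. Let $N_2$ and $N_3$ be the numbers of splits in steps~2 and~3.

A maximal interval in which $v$ is hot contains a time at which its degree exceeds $D/2$. At a time just outside the interval, its degree is at most $D/4$. Between these two times there are more than $D/4$ changes of edges at $v$. The changes so assigned to different interval ends of $v$ are disjoint, and an edge has two endpoints. Hence $DN_2=O(mL)$.

Step~1 opens $O(mL)$ links in total, and every split adds at most $D$. So the final number of links is $\Lambda\le O(mL)+DN_3$. A split in step~3 closes a block that holds more than $7D$ links, since at most $D$ of its links began at $t$. Each link is held by two blocks, so
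\[
7DN_3\le2\Lambda\le O(mL)+2DN_3 .
\]
Therefore both $DN_3$ and $\Lambda$ are $O(mL)$.
\end{proof}

\begin{lemma}\label{lem:epochtime}
An epoch that creates $\gamma$ breaks takes $O(mL+D\gamma)$ time.
\end{lemma}
\begin{proof}
We use the potential $\Phi=\sum_b|b|^2/D$, summed over all blocks. After the sweep, $\Phi\le10\sum_b|b|=O(mL)$. Deletions do not increase $\Phi$.

Apart from rebalancing, the loops of Algorithm~\ref{alg:pivot} make at most $\gamma$ splits, by Lemma~\ref{lem:pivot}. Invariant (I3) holds before each of them. So each takes $O(D)$ time, and it increases $\Phi$ by at most $100D$ for the additional block and by at most $20D+1$ for the blocks that grow.

A rebalancing split of a block of size $s>10D$ takes $O(s)$ time. All other blocks have size at most $s$, so those that grow add at most $D\cdot(2s+1)/D$ to $\Phi$. Hence $\Phi$ drops by at least
\[
\frac{s^2-(s/2)^2-(s/2+D)^2}{D}-(2s+1)\;=\;\frac{s^2}{2D}-3s-D-1\;\ge\;2s-D-1\;\ge\;s .
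\]
Thus all splits together take $O(mL+D\gamma)$ time. This also bounds the number of blocks and links that ever exist in the epoch.

The rest of a pivot, except its last line, takes $O(1)$ time per deleted block or link. In the last line, each surviving block that abutted a deleted block corresponds to a new break, and it takes $O(D)$ time by (I3). Writing the new log takes $O(m)$ time plus $O(1)$ time per remaining block or link.
\end{proof}

By Lemma~\ref{lem:epochs}, Lemma~\ref{lem:epochtime} and~\eqref{eq:bounds}, a stage takes $O(L\cdot mL+D\Gamma)=O(mL^2)$ time, which also bounds its space. There are $O(\log\Delta)$ stages. Together with Lemma~\ref{lem:adjust}, Algorithm~\ref{alg:off} takes $O(m\log^2n\log\Delta)$ time and makes $O(m)$ adjustments.

If $u>m$, we cut the sequence into $\lceil u/m\rceil$ segments of at most $m$ updates, and solve each segment separately. Passing from the solution of one segment to that of the next costs $O(m)$ time and at most $n\le m$ adjustments. This proves the following.

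\offMIS*

\begin{remark}\label{rem:counts}
No algorithm that explicitly maintains the number of MIS neighbours of every vertex can achieve this bound, even offline. Take $K_{n/2,n/2}$ with sides $X$ and $Y$. Repeatedly insert and delete an edge inside $X$, and then do the same inside $Y$. Before each insertion, the MIS is $X$ or $Y$. In each round of four updates, either the MIS changes sides or an edge is inserted inside it. In both cases the counts of an entire side change, which gives $\Omega(un)$ changes in total. So storing only the changes of the count table, as is done in~\cite{KK26} for partially dynamic sequences, cannot improve the worst-case size $O(un)$ for fully dynamic ones.
\end{remark}

\section{Fully Dynamic MIS with Prediction}\label{sec:pred}

We now use Theorem~\ref{thm:off} to preprocess a prediction that may be wrong. In view of Remark~\ref{rem:counts}, we repair the MIS without a table of counts.

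\subsection{Data Structure}
We store the predicted sequence and the adjustments computed for it. We also keep the adjacency lists and degrees of the current graph $G$, and the current MIS $\M$. From the first error on, we keep $E_{err}$, a \emph{covered} flag for each vertex, and a list of the changes made by the latest repair. Let $\M^*=\M_{i^*}$. We assume that the record of an updated edge is located in $O(1)$ time. Without this assumption, a search tree adds $O(\log n)$ time per update.

\subsection{Algorithm}
A vertex that may have lost its MIS neighbours is not tested for domination. Unless it is known to be covered, we add it to the MIS and evict its neighbours.

\medskip\noindent\textbf{Preprocessing.} We apply Theorem~\ref{thm:off} to the predicted sequence.

\medskip\noindent\textbf{Update.} As long as the prediction is correct, we update $G$ and apply the stored adjustments. Afterwards, we update $G$ and $E_{err}$ and run Algorithm~\ref{alg:repair}. A \emph{conflict} is an edge of $G$ with both ends in $\M^*$. Every conflict belongs to $E_{err}$.

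\begin{algorithm}[ht]
\caption{$Repair$: Compute an MIS of $G$ from $\M^*$.}\label{alg:repair}
Undo the previous repair, so that $\M=\M^*$ and no vertex is covered\;
$X\gets$ vertex cover of the conflicts by Lemma~\ref{lem:vc}, with the degrees in $G$ as weights\;
Remove $X$ from $\M$, and enqueue $V(E_{err})$ and the neighbours of $X$\;
\While{the queue is not empty}{
  Dequeue $y$\;
  \If{$y\notin\M$ and $y$ is not covered}{
    Add $y$ to $\M$, and mark all of $N(y)$ as covered\;
    \lForEach{$w\in N(y)\cap\M$}{evict $w$ from $\M$ and enqueue $N(w)$}
  }
}
\end{algorithm}

\subsection{Correctness}
The set $\M$ is independent once $X$ is removed, and each iteration preserves this. An added vertex is never evicted, since its neighbours are covered and so are never added. Hence every covered vertex, and in particular every evicted vertex, has a neighbour in the final $\M$.

Consider an uncovered vertex $v$ outside the final $\M$. It was never enqueued, since a dequeued vertex ends up in $\M$ or covered. So $v\notin V(E_{err})$, and in particular $v\notin X$. As $v$ was not evicted, $v\notin\M^*$. Therefore $v$ has a neighbour $w\in\M^*$ in $G_{i^*}$, and the edge $vw$ is still present. Removing $w$ would have enqueued $v$, so $w\in\M$. Thus $\M$ is maximal.

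\subsection{Analysis}
The bounds for the preprocessing and the correctly predicted updates follow from Theorem~\ref{thm:off}. A repair takes $O(\eta_e)$ time, plus time linear in the total degree of $X$, the added vertices and the evicted vertices. An evicted vertex ends in $\M^*\setminus\M$. An added vertex lies in $X$ or ends in $\M\setminus\M^*$. The final set $\M^*\setminus\M$ is itself a vertex cover of the conflicts, so the total degree of $X$ is at most $2\eta_v^*$. Hence a repair takes $O(\eta_e+\eta_v^*)$ time. Both measures are non-decreasing, so this also pays for undoing the previous repair.

\predMIS*

\begin{remark}
As noted in~\cite{KK26}, the measure $\eta_v^*$ depends on the maintained MIS. Algorithm~\ref{alg:repair} may change many more vertices than the repair of~\cite{KK26}. So the two update bounds have the same form, but need not have the same value on a given input. Alternatively, one can keep their repair, which reads only the counts at time $i^*$. Computing these from $\M^*$ at the first error adds $O(m)$ time to that single update. The preprocessing time and the space are then still those of Theorem~\ref{thm:pred}.
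\end{remark}

\section{Fully Dynamic MIS with Predicted Insertions}\label{sec:ins}

In this section we know which edges will be inserted and in what order, but nothing about the deletions. Let $q=\lceil n^{1/5}\rceil$, so that $n\le q^5=O(n)$. We group the updates into \emph{batches} of $q^4$ updates, and the batches into \emph{phases} of $q^6$ updates.

\subsection{Data Structure}
We store the adjacency matrix of the current graph $G$. Let $F$ be the graph formed by the next $q^6$ insertions at the start of the phase. It contains every edge inserted during the phase. The MIS is a disjoint union $T\cup S\cup J$, maintained with the following structures.
\begin{itemize}
\item The set $T$ of \emph{anchors} only grows during a phase. Every vertex stores $c_T(v)=|N(v)\cap T|$.
\item A vertex is \emph{blocked} if its degree in $F$ exceeds $q^2$, or if it is adjacent in $F$ to an anchor.
\item The set $W$ of \emph{watched} vertices is initially $V$. A vertex leaves $W$ when $c_T(v)$ reaches $q$, and it returns when $c_T(v)$ falls to $0$. Every vertex $v$ stores the doubly linked list $N(v)\cap W$, whose entries are accessible from the matrix.
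\item The set $S$ changes only between batches. Only the watched vertices store $c_S(v)=|N(v)\cap S|$.
\item A vertex is \emph{free} if it is neither in $T\cup S$ nor adjacent to it. The set $J$ is an MIS of the subgraph induced by the free vertices.
\end{itemize}
A vertex with $c_T(v)=0$ is watched, so we can test whether a vertex is free in $O(1)$ time. When a vertex enters or leaves $W$, we update all lists in $O(n)$ time, and on entry we recompute its count $c_S$. Adding $v$ to $S$ or removing it takes $O(1+|N(v)\cap W|)$ time.

\subsection{Algorithm}
A vertex with many watched neighbours is expensive to move. We therefore make it an anchor, and use the predicted insertions to ensure that it stays for the rest of the phase. Solving a small set of vertices last is an idea of~\cite{GK21}, and vertices with many MIS neighbours are also treated lazily in~\cite{CFZ26}.

\medskip\noindent\textbf{Preprocessing.}
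At the start of a phase we set $T=S=\emptyset$ and $W=V$, and build $F$, the lists and the counts. At the start of each batch we run Algorithm~\ref{alg:batch}.

\begin{algorithm}[ht]
\caption{Prepare the next batch.}\label{alg:batch}
$K\gets$ the endpoints of the next $q^4$ insertions\;
Remove $K\cap S$ from $S$\;
\ForEach{$v\in V\setminus K$}{
  \If{$v$ is free and not blocked}{
    \leIf{$|N(v)\cap W|\ge q^4$}{add $v$ to $T$}{add $v$ to $S$}
  }
}
Compute $J$ from scratch\;
\end{algorithm}

\medskip\noindent\textbf{Update.}
The sets $T$ and $S$ are fixed during a batch. On an update, we adjust the lists, the counts and the membership in $W$ of its two endpoints. Only these two vertices can become free or cease to be free. We maintain $J$ by Lemma~\ref{lem:simple}, finding neighbours by checking the list of free vertices against the matrix.

\subsection{Correctness}
Only free vertices are added to $T\cup S$, so Algorithm~\ref{alg:batch} keeps this set independent. An edge inserted during the batch has both endpoints in $K$, and hence none in $S$. It also belongs to $F$. So it cannot join two anchors, since the later of the two would have been blocked. Thus $T\cup S$ is always independent, and adding an MIS of the free vertices gives an MIS of $G$.

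\subsection{Analysis}

\begin{lemma}\label{lem:anchors}
In a phase there are at most $q^5$ returns to $W$ and at most $2q^2$ anchors. Throughout each batch there are $O(q^4)$ free vertices.
\end{lemma}
\begin{proof}
A count $c_T(v)$ decreases only when an edge from $v$ to an anchor is deleted. Since $T$ is independent, a deletion decreases at most one such count. Between the exit of $v$ from $W$ and its return, $c_T(v)$ is decreased at least $q$ times. So there are at most $q^6/q$ returns.

Let $\Psi=\sum_{v\in W}(q-c_T(v))\ge0$. Initially $\Psi=nq\le q^6$, and insertions do not increase it. A deletion that decreases the count of a watched vertex adds $1$ to $\Psi$. A return adds $q$, which we charge to $q$ deletions that decreased the count of that vertex while it was not watched. So $\Psi$ gains at most $q^6$ during the phase. Each new anchor has at least $q^4$ watched neighbours, and so lowers $\Psi$ by at least $q^4$. Hence $|T|\le2q^2$.

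At most $2q^4$ vertices have degree more than $q^2$ in $F$. Each anchor has degree at most $q^2$ in $F$, so the anchors block at most $2q^4$ further vertices. After Algorithm~\ref{alg:batch}, every free vertex is blocked or lies in $K$, where $|K|\le2q^4$. Each of the $q^4$ updates of the batch frees at most two more.
\end{proof}

We show that a phase takes $O(q^{10})=O(n^2)$ time. Its initialization takes $O(n^2)$ time. By Lemma~\ref{lem:anchors}, there are at most $n+2q^5$ changes to $W$ and $2q^2$ additions to $T$, each taking $O(n)$ time.

At most $2q^4$ vertices leave $S$ per batch, so at most $2q^6$ leave during the phase and at most $n+2q^6$ join. A vertex $v$ joins with fewer than $q^4$ watched neighbours, and no edge at $v$ is inserted while $v\in S$. So when $v$ leaves, it has fewer than $q^4+r$ watched neighbours, where $r$ is the number of returns to $W$ during its stay. The terms $r$ sum to at most $nq^5$. Hence all changes to $S$ take $O(q^{10})$ time.

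In each of the $q^2$ batches, scanning $V$ takes $O(n)$ time, and maintaining $J$ takes $O(q^8)$ time by Lemmas~\ref{lem:simple} and~\ref{lem:anchors}. This completes the bound of $O(q^{10})$ per phase, which is $O(q^4)=O(n^{4/5})$ per update in a complete phase. The last phase may be incomplete and accounts for the additive $O(n^2)$. A phase makes $O(n)$ adjustments plus $O(q^4)$ per batch, which is $O(n+u)$ in total.

\insMIS*

\section{Conclusion}
We showed that knowledge of future updates reduces the total work of deterministic dynamic MIS. A fully known sequence takes $O(\log^2n\log\Delta)$ amortized time per update. This makes the preprocessing of a predicted sequence near-linear, and the stored structure linear in size. If only the insertions are known, $O(n^{4/5})$ amortized time suffices, which is below the conditional lower bound for combinatorial algorithms without predictions.

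We do not prove that either bound is tight. The offline algorithm charges each break the largest residual degree, and a finer accounting might remove some logarithmic factors. Theorem~\ref{thm:ins} needs the predicted insertions to be correct, and we know no polynomial lower bound in its setting. It would be interesting to determine whether known insertions and adaptive deletions allow polylogarithmic update time.

\end{document}
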